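# Tight Bounds for Selecting Sequences of Items via Utility Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ out of $n$ items when the utility of a sequence is a monotone submodular function of the edges it activates in a directed graph. Known guarantees deteriorate linearly with the degree of the graph. We determine the best approximation factor for algorithms that learn about the utility by evaluating sequences. With $T$ evaluations of feasible sequences it is $\Theta(\sqrt{n/\log T})$, and it is attained by the item-based greedy algorithm started from random prefixes. The lower bound is unconditional, and it loses only a factor $\sqrt{\log n}$ when sequences of any length may be evaluated. It also holds on acyclic graphs for algorithms that evaluate only topologically sorted sequences. In contrast, deliberately misordered sequences yield an $O(n^{1/4+\varepsilon})$-approximation on every graph without two-cycles. This matches the best factor known for densest $k$-subgraph, a modular special case.

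## Introduction

The value of a recommendation often depends on what came before it. A lecture is more useful after its prerequisite, and a sequel is more enjoyable after the original. Tschiatschek, Singla, and Krause (2017) model such effects by a directed graph on the items. A sequence activates the edges that point forward in it, and its utility is a submodular function of these edges. For directed acyclic graphs (DAGs), their algorithm OMEGA is within a factor $O(\Delta)$ of optimal, where $\Delta$ is the smaller of the maximum indegree and the maximum outdegree. Mitrovic et al. (2018) obtained such a guarantee for all directed graphs.

If any item can influence any other, however, $\Delta$ is of order $n$. For this regime, the hardness result we know of is conditional and excludes only subpolynomial factors (Mitrovic et al. 2019). This leaves open how well the model can be optimized, and whether acyclicity really helps.

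**Overview of our approach.** We answer these questions for algorithms that, like those of Tschiatschek et al., access the utility by evaluating sequences. This is the natural form of access in recommendation, since a user can be shown a sequence of items but cannot be shown an arbitrary set of edges.

Our lower bound comes from a cancellation. Edges make items complementary, while submodularity makes them redundant. We arrange for the two effects to cancel exactly unless a query contains unusually many items of a hidden optimal set.

Our algorithm for graphs without two-cycles separates the two effects. Exchanging two adjacent items switches off a single edge and changes nothing else, so it measures the marginal value of that edge. These measurements suffice to run a log-density search in the style of Bhaskara et al. (2010).

We make the following contributions:

- We show that the optimal factor with polynomially many feasible queries is $\Theta(\sqrt{n/\log n})$. We also give the trade-off for larger query budgets and its extension to hypergraphs.
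- We give an $O(n^{1/4+\varepsilon})$-approximation from feasible queries for all graphs without two-cycles, including all DAGs.
- We obtain two unconditional polynomial separations. Acyclic instances are easier than cyclic ones, and on DAGs misordered queries are more powerful than sorted ones.

## Problem Statement

**Sequences and their utility.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ items, possibly with self-cycles. A sequence $\sigma$ of distinct items activates the set
$$\mathrm{edges}(\sigma)=\{(\sigma_i,\sigma_j)\in\mathcal E: i\le j\}.$$
Its utility is $f(\sigma)=h(\mathrm{edges}(\sigma))$, where $h:2^{\mathcal E}\to\mathbb R_{\ge0}$ is monotone and submodular.

**Optimization problem.** Given $k\le n$, we want to approximate
$$\mathrm{OPT}=\max_{|\sigma|\le k}f(\sigma).\tag{P}$$
An algorithm has *factor* $\alpha\ge1$ if its output has length at most $k$ and expected utility at least $\mathrm{OPT}/\alpha$.

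**Access to the utility.** The algorithm knows $\mathcal G$ and $k$. A *query* is a sequence $\sigma$, and its answer is $f(\sigma)$. The query is *feasible* if $|\sigma|\le k$. On a DAG (self-cycles are always permitted), it is *sorted* if it follows a topological order. Both algorithms of Tschiatschek et al. make only feasible queries, and all queries of OMEGA are sorted.

**Notation.** A *two-cycle* is a pair of edges $(u,v),(v,u)$ with $u\ne v$. We write $\oplus$ for concatenation, $\mathrm{nodes}(F)$ for the endpoints of an edge set $F$, and $z_+=\max\{z,0\}$. Marginal values are denoted by $h(F\mid F')=h(F\cup F')-h(F')$. The symbol $\log$ denotes the binary logarithm, and $n$ is assumed sufficiently large.

## Algorithms

We first give an algorithm for arbitrary graphs and show that it is optimal. We then improve on it for graphs without two-cycles. All proofs are in the appendix.

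### Greedily Picking Items after a Random Prefix

Tschiatschek et al. showed that appending items greedily has no constant factor guarantee. The method overlooks items whose only merit is to make later items valuable. Algorithm 1 supplies such items at random.

**Algorithm 1** PREFIX-GREEDY, with query budget $T$

1. Repeat $\lfloor T/n^2\rfloor$ times:
   - Let $\sigma$ be a uniformly random sequence of $\lfloor k/2\rfloor$ distinct items.
   - While $|\sigma|<k$, append an item $v\notin\sigma$ maximizing $f(\sigma\oplus(v))$.
2. Return the best sequence found.

**Theorem 1.** *Let $n^5\le T\le2^n$. On every graph, PREFIX-GREEDY makes at most $T$ feasible queries and has factor $O(\sqrt{n/\log T})$. On a DAG, the same factor is achievable with sorted feasible queries.*

The matching lower bound rests on the following family of utilities. Put $f_0(t)=16at+8pt^2\ln(en/t)$ and $f_0(0)=0$.

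**Lemma 1.** *Let $\mathcal E=\mathcal V\times\mathcal V$, $S\subseteq\mathcal V$, $a>0$ and $p\ge0$. There is a non-negative monotone submodular $h$ such that every sequence $\sigma$ with $t$ items, $x$ of them in $S$, satisfies*
$$f(\sigma)=f_0(t)+(x-a-pt)_+^2.\tag{1}$$

The edges inside $S$ contribute $x^2$. Redundancy among the edges incident to $S$ subtracts exactly $x^2$ as long as $x\le a+pt$. A query below this threshold therefore receives an answer that depends only on its length.

**Theorem 2.** *Let $n\le T\le 2^n$. The following lower bounds hold, for a suitable $k$, on the factor of every randomized algorithm that makes at most $T$ queries, regardless of its running time.*

*(a) On the complete directed graph with feasible queries, the factor is $\Omega(\sqrt{n/\log T})$.*

*(b) On the same graph with arbitrary queries, the factor is $\Omega(\sqrt{n/(\log T\log n)})$.*

*(c) Both bounds also hold on the complete DAG if all queries are sorted.*

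In particular, factor $n^{1/2-\varepsilon}$ requires $\exp(\Omega(n^{2\varepsilon}/\log n))$ queries of any length.

### Picking Items with Swap Queries

On a DAG, sorting a sequence never lowers its utility, so it may seem pointless to evaluate an unsorted one. Together with Theorem 2(c), the next result shows that doing so gains a polynomial factor.

**Theorem 3.** *Fix $0<\varepsilon\le 1$. On graphs without two-cycles, there is an algorithm that makes only feasible queries, runs in expected time $n^{O(1/\varepsilon)}$, and always returns an $O(n^{1/4+\varepsilon})$-approximation to (P). For $k=n^{1-\beta}$, its factor is $O(n^{\beta(1-\beta)+\varepsilon})$.*

**Swap queries.** Fix a partition of $\mathcal V$ into two nonempty *sides* $A$ and $B$. A *cross edge* is an edge from $A$ to $B$. We maintain sequences $\pi=\pi_A\oplus\pi_B$ in which the items of $A$ precede those of $B$.

Let $\pi+z$ be the result of inserting $z$ between the two blocks, with $\pi+z=\pi$ if $z\in\pi$. An *extension* of $\pi$ is obtained by repeated insertions. Put $\mathrm{star}_\pi(z)=\mathrm{edges}(\pi+z)\setminus\mathrm{edges}(\pi)$.

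For $u\in A$ and $v\in B$ outside $\pi$, two queries give
$$m_\pi(uv)=\big(f(\pi_A\oplus(u,v)\oplus\pi_B)-f(\pi_A\oplus(v,u)\oplus\pi_B)\big)_+ .$$
This is zero if $(u,v)\notin\mathcal E$. If $(u,v)\in\mathcal E$, then $(v,u)\notin\mathcal E$, and so
$$m_\pi(uv)=h\big((u,v)\mid\mathrm{edges}(\pi)\cup\mathrm{star}_\pi(u)\cup\mathrm{star}_\pi(v)\big).\tag{2}$$
We set $m_\pi(uv)=0$ if $u$ or $v$ is in $\pi$. By submodularity, $m_\pi$ can only decrease when $\pi$ is extended.

We treat $uv$ as an unordered pair. For weights $m$ and a vector $x\in[0,1]^{\mathcal V}$ supported on one side, write $|x|=\sum_ux_u$ and $m(x,v)=\sum_ux_um(uv)$.

**The search.** The parameters are
$$L=\lfloor\log n\rfloor+1,\qquad J=\lfloor k/(12L)\rfloor,\qquad \beta=\log_n(n/k),\qquad \theta_i=i\beta-\lfloor i\beta\rfloor.$$
We assume $k\ge24L$, so that $J\ge k/(24L)$. Smaller $k$ is handled separately.

Given a price $\rho>0$, an extension $\pi'$ of the current sequence $\pi$ is *improving* if
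$$f(\pi')-f(\pi)\ge\rho\,(|\pi'|-|\pi|)>0 .$$
To *test* $\pi'$ means to check this condition. Whenever a test succeeds, in any subroutine, we set $\pi\leftarrow\pi'$ and abandon the current round.

**Algorithm 2** SWAP-SEARCH$(A,B,\rho)$

Start with $\pi=()$. While $|\pi|<k/2$, run the following round. Return $\pi$ when a round finishes without a successful test, or when $|\pi|\ge k/2$.

1. Test all extensions of $\pi$ by one or two items.
2. Let $m_0$ be the pointwise minimum of PROBE$(\mathbf 1_A,J)$ and PROBE$(\mathbf 1_B,J)$.
3. For every item $u$, call EXPLORE$(\mathbf 1_{\{u\}},0)$.

The subroutine PROBE either finds an improving extension or returns a sparse weighted graph that bounds the remaining value of the cross edges.

**Algorithm 3** PROBE$(x,j)$, for $x\ne0$ and $1\le j\le J$

1. Set $\pi'\leftarrow\pi$, and let $Y$ be the side opposite to the support of $x$.
2. While $Y\ne\emptyset$:
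   - Independently draw $u_1,\dots,u_j$ from the distribution $x/|x|$ and $v_1,\dots,v_j$ uniformly from $Y$. Test the extension of $\pi$ by all these items.
   - Let $\pi''$ be the extension of $\pi'$ by $u_1,\dots,u_{j-1},v_1,\dots,v_{j-1}$.
   - If the average of $m_{\pi''}(x,v)$ over $v\in Y$ is at most $4\rho|x|/j$, *accept* the draw: set $\pi'\leftarrow\pi''$ and delete from $Y$ all $v$ with $m_{\pi'}(x,v)\le8\rho|x|/j$.
3. Test $\pi'$. While some $z$ has $f(\pi'+z)-f(\pi')\ge2\rho$, set $\pi'\leftarrow\pi'+z$ and test $\pi'$.
4. Return $m_{\pi'}/\rho$.

The subroutine EXPLORE maintains a fractional set $x$ of candidate items. It either spreads $x$ to its neighbors, or filters $x$ by adjacency to a guessed item. The schedule of these steps is the caterpillar schedule of Bhaskara et al. (2010).

**Algorithm 4** EXPLORE$(x,i)$

1. If $x=0$ or $i=\lceil1/\varepsilon\rceil$, return.
2. If $\theta_i+\beta<1$, *spread*. Call PROBE$(x,\min\{J,\lceil|x|\rceil\})$ for the sake of its tests. Define $x'$ on the opposite side by $x'_v=\min\{1,m_0(x,v)\}$, and call EXPLORE$(x',i+1)$.
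3. Otherwise, *filter*. Let $m=\mathrm{PROBE}(x,J)$. For every $v$ on the opposite side, put $x'_u=x_u\min\{1,m(uv)\}$ and call EXPLORE$(x',i+1)$.

The algorithm of Theorem 3 runs SWAP-SEARCH for $O(\log n)$ partitions and $O(\log n)$ prices and returns the best result.

### Hypergraphs

In the model of Mitrovic et al. (2018), an edge is a sequence of at most $r$ distinct items. It is active when these items occur in $\sigma$ in that order. Our tight bound extends to this model.

**Theorem 4.** *Fix $r\ge2$ and let $n^{3r}\le T\le2^n$. The best factor achievable on all such hypergraphs with $T$ feasible queries is $\Theta\big((n/\log T)^{(r-1)/2}\big)$.*

**Remarks.** An oracle for $h$ is strictly stronger than an oracle for $f$. Any edge set is the union of two DAGs, and an oracle for $h$ simulates the utility of each. Theorem 3 then gives factor $O(n^{1/4+\varepsilon})$ on every graph, which Theorem 2 rules out for an oracle for $f$.

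We do not prove that the exponent $1/4$ is optimal. On a DAG with $h(F)=|F|$, problem (P) is densest $k$-subgraph, so a smaller exponent in polynomial time would improve on Bhaskara et al. (2010).

## Related Work

**Sequence selection on graphs.** The model, OMEGA and the item-based greedy algorithm are due to Tschiatschek, Singla, and Krause (2017). Mitrovic et al. (2018; 2019) treat cyclic graphs, hypergraphs and adaptive selection. They use marginal values of $h$ and obtain factors linear in the degree. The 2019 paper notes the connection to densest $k$-subgraph and derives conditional hardness of $n^{1/(\log\log n)^c}$ from Manurangsi (2017). String submodularity (Alaei and Malekian 2010; Zhang et al. 2016) assumes diminishing returns for the items themselves, which need not hold here.

**Oracle lower bounds.** Hiding a random set behind a function of cardinality is a standard technique (Mirrokni, Schapira, and Vondrák 2008; Feige, Mirrokni, and Vondrák 2011). Vondrák (2013) adds a concave term to restore submodularity, as we do in Lemma 1. Svitkina and Fleischer (2011) pair hidden sets with sampling algorithms to obtain $\sqrt{n/\log n}$ thresholds for submodular minimization problems. Abboud and Schwartz (2026) find the same threshold for submodular linear ordering. What is new in Lemma 1 is the exact cancellation of complementarity by redundancy, at every query length.

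**Dense subgraphs and sampling.** Bhaskara et al. (2010) improved the algorithm of Feige, Kortsarz, and Peleg (2001) for densest $k$-subgraph to factor $O(n^{1/4+\varepsilon})$. Our spread and filter steps follow their backbone and hair steps. Their analysis uses the fact that a subgraph with many edges is valuable, which fails when edges are redundant. PROBE supplies a replacement. It builds on sampling lemmas (Karger, Klein, and Tarjan 1995; Gärtner and Welzl 2001) and on the sample-and-prune method (Kumar et al. 2013).

## Conclusion

We determined the optimal approximation factor for sequence selection from feasible utility queries, and showed that greedy selection after a random prefix attains it. Without two-cycles, the order of the items can be used to measure individual edges, and the exponent drops from $1/2$ to at most $1/4+\varepsilon$. The exact exponent on DAGs remains open, as does the $\sqrt{\log n}$ gap for queries of unrestricted length.

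## Appendix: Proofs

We use a standard fact. Let $g$ be monotone submodular with $g(\emptyset)=0$. Order a set $H$, and let $w(e)$ be the marginal value of $e$ given its predecessors. These *chain weights* satisfy $w(H)=g(H)$ and $w(F)\le g(F)$ for all $F\subseteq H$.

Apply this to $h-h(\emptyset)$. It follows that a random set $F\subseteq H$ containing each element with probability at least $q$ has $\mathbb E\,h(F)\ge q\,h(H)$.

### Proof of Theorem 1

The case $k=1$ is trivial. Appending items never lowers $f$, so some optimal sequence has exactly $k$ items. Let $S$ be its item set and $H$ its set of active edges. Consider one trial, let $W$ be the set of items in its prefix, and put
$$H_W=\{(u,v)\in H: v\notin W,\text{ and } u\in W\text{ or }u=v\}.$$

**The greedy phase.** Appending $v\in S\setminus W$ activates all edges of $H_W$ with head $v$. By submodularity, each greedy step therefore gains at least $(h(H_W)-f(\sigma))/k$. There are at least $k/2$ steps. As in Nemhauser, Wolsey, and Fisher (1978), the trial ends with
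$$f(\sigma)\ge(1-e^{-1/2})\,h(H_W)\ge h(H_W)/3 .$$

**The prefix.** Let $\alpha=16\sqrt{n/\ln T}\ge16$ and $t=\lceil k/\alpha\rceil\le k/2$. Given $|W\cap S|=i$, where necessarily $i\le k/2$, each edge of $H$ lies in $H_W$ with probability at least $i/(2k)$. Hence
$$\mathbb E\big[h(H_W)\,\big|\,|W\cap S|\ge t\big]\ge\mathrm{OPT}/(2\alpha).$$
Since $h(H_W)\le\mathrm{OPT}$, the conditional probability of $h(H_W)\ge\mathrm{OPT}/(4\alpha)$ is at least $1/(4\alpha)$.

It remains to bound $\Pr[|W\cap S|\ge t]$. If $t=1$, this is at least $1/n$. Otherwise $t\le2k/\alpha$. Choose $t$ disjoint groups of $\lfloor k/(2t)\rfloor\ge k/(4t)$ consecutive prefix positions.

Given the earlier positions, each position holds an item of $S$ with probability at least $k/(2n)$. With $z=k^2/(8nt)$, each group therefore meets $S$ with conditional probability at least
$$1-e^{-z}\ge z/(1+z)\ge e^{-1/z}.$$
All groups meet $S$ with probability at least $e^{-8nt^2/k^2}\ge e^{-32n/\alpha^2}=T^{-1/8}$.

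A trial thus reaches $\mathrm{OPT}/(12\alpha)$ with probability at least $T^{-1/8}/(4\alpha n)$. Since $T\ge n^5$ and $\alpha\le16\sqrt n$, one of the $\lfloor T/n^2\rfloor$ trials does so with probability at least $1/2$. Each trial makes at most $n^2$ queries.

On a DAG, sort every sequence before evaluating it. Adding $v$ still preserves all active edges and activates the edges of $H_W$ with head $v$, so the same proof applies. ∎

### Proof of Lemma 1

For $0\le X\le N\le n^2$ with $N>0$, define
$$\mu=\frac a{\sqrt N}+p,\qquad \Phi(N,X)=\frac{X^2-(X-\mu N)_+^2}{N},$$
$$\Psi_0(N)=16a\sqrt N+4pN\Big(2+\ln\frac{n^2}N\Big).$$
Let $\Psi=\Psi_0-\Phi$. Since $0\le\Phi\le N$, the function $\Psi$ extends continuously by $\Psi(0,0)=0$.

The function $\Phi$ is continuously differentiable for $N>0$. Its derivatives are as follows.

| | $X<\mu N$ | $X>\mu N$ |
|---|---|---|
| $\Phi_X$ | $2X/N$ | $2\mu$ |
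| $\Phi_N$ | $-X^2/N^2$ | $-aXN^{-3/2}-p\mu$ |
| $\Phi_{XX}$ | $2/N$ | $0$ |
| $\Phi_{NX}$ | $-2X/N^2$ | $-aN^{-3/2}$ |
| $\Phi_{NN}$ | $2X^2/N^3$ | $\frac32aXN^{-5/2}+\frac12apN^{-3/2}$ |

In both regions,
$$\Phi_N\le0,\quad\Phi_X\le2\mu,\quad\Phi_{NN}\ge0,\quad\Phi_{XX}\ge0,\quad\Phi_{NX}\ge-2\mu/N.$$
Moreover, $\Psi_0'\ge2\mu$ and $\Psi_0''=-4\mu/N$.

Consider the directions $(1,0)$ and $(1,1)$ in the $(N,X)$-plane. These bounds show that the first derivatives of $\Psi$ in both directions are non-negative. They also show that all second derivatives in these directions, including the mixed one, are non-positive.

A line in either direction meets the curve $X=\mu N$ at most twice. Hence both directional derivatives are non-increasing along both directions throughout the domain.

For $P\subseteq\mathcal V\times\mathcal V$, define
$$\tilde h(P)=|P\cap(S\times S)|+\Psi\big(|P|,\,|P\cap(S\times\mathcal V)|\big).$$
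Adding an element to $P$ moves the argument of $\Psi$ by $(1,0)$ or $(1,1)$. Thus $\tilde h$ is monotone and submodular, with $\tilde h(\emptyset)=0$.

Let $\bar F$ consist of the edges of $F$ and their reversals, and put $h(F)=\tilde h(\bar F)$. The map $F\mapsto\bar F$ preserves unions, so $h$ is also monotone and submodular.

If $\sigma$ has item set $U$, then $\overline{\mathrm{edges}(\sigma)}=U\times U$. This gives $N=t^2$ and $X=xt$, so
$$\Psi_0=f_0(t),\qquad\Phi=x^2-(x-a-pt)_+^2 .$$
The first term of $\tilde h$ equals $x^2$, and (1) follows. ∎

### Proof of Theorem 2

Let $a=3\log T$, and choose the other parameters as follows.

- For (a), take $k=\lfloor\sqrt{an/6}\rfloor$ and $p=0$.
- For (b), take $k=\lfloor\sqrt{an/\ln n}\rfloor$ and $p=6k/n$.

In both cases the claimed bound is $\Omega(k/a)$, so we may assume $k\ge14a$. Apply Lemma 1 to a uniformly random $k$-set $S$. Since $pk\le6a/\ln n$, we have
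$$f_0(k)=O(ak),\qquad\mathrm{OPT}\ge(k-a-pk)^2\ge k^2/4 .$$
The value of OPT does not depend on $S$.

Fix a permitted query of length $t$, and let $x$ be the number of its items in $S$. For every positive integer $i$,
$$\Pr[x\ge i]\le\binom ti(k/n)^i\le\Big(\frac{ekt}{ni}\Big)^i.$$
In both cases $a+pt\ge6kt/n$. In (a) this uses $t\le k$. Therefore $\Pr[x>a+pt]\le2^{-a}$.

Now fix the algorithm's random choices and answer each query $\sigma$ by $f_0(|\sigma|)$. This determines at most $T$ queries and one output, all independent of $S$. With probability at least $1-(T+1)2^{-a}\ge1-1/T$, all of them satisfy $x\le a+pt$.

In that event, (1) shows that the real execution coincides with this one. As $f_0$ is increasing, the output then has utility at most $f_0(k)$. Averaging over the random choices, there is a set $S$ for which the expected utility is at most
$$f_0(k)+\mathrm{OPT}/T=O(a/k)\cdot\mathrm{OPT}.$$

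For (c), number the items and restrict $h$ to the edges $(u,v)$ with $u\le v$. Formula (1) still holds for sorted sequences, and it is an upper bound for all other sequences. The same argument applies. ∎

### Proof of Theorem 3

Consider one round of SWAP-SEARCH. Scale $h$ so that $\rho=1$, and write $g(F)=h(F\mid\mathrm{edges}(\pi))$. If step 1 finds no improving extension, then
$$g(e)\le2\ \text{ for every cross edge},\qquad g(e)\le1\ \text{ for every self-cycle}.\tag{3}$$

**Lemma 2.** *PROBE$(x,j)$ makes only feasible queries and takes expected polynomial time. Unless a test succeeds, it returns weights $m$ such that*

*(i) $m(x,v)\le8|x|/j$ for every $v$ on the side opposite to $x$;*

*(ii) $g(F)\le4jL+2|\mathrm{nodes}(F)|+m(F)$ for every set $F$ of cross edges.*

*Proof.* Consider one draw in step 2. Let $e_{il}$ be the cross edge between $u_i$ and $v_l$, regarded as empty if there is none. Let $Z$ be the $g$-value of the set of all these edges. By (3), $Z\le2j^2$.

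By submodularity, $Z$ is at least the sum, over index pairs $(i,l)$, of the marginal value of $e_{il}$ given the edges at all other index pairs. By exchangeability, these $j^2$ terms have the same expectation.

The term for $(j,j)$ is at least $m_{\pi''}(u_jv_j)$. This is trivial if $u_j$ or $v_j$ lies in $\pi''$, or if $e_{jj}$ is empty. Otherwise the conditioning set in (2), taken for $\pi''$, contains $\mathrm{edges}(\pi)$ and all the other $e_{il}$, and the claim follows from submodularity.

Let $D$ be the average of $m_{\pi''}(x,v)$ over $v\in Y$. Since $u_j$ and $v_j$ are independent of $\pi''$, we obtain
$$\mathbb E\big[j^2D/|x|\big]\le\mathbb E Z .$$
If $Z>2j$, the test succeeds. If this event has probability at most $1/(2j)$, then $\mathbb EZ\le3j$, and Markov's inequality gives $D\le4|x|/j$ with probability at least $1/4$. Either way, a draw leads to a successful test or is accepted with probability at least $1/(4j)$.

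Each accepted draw deletes at least half of $Y$. There are therefore at most $L$ accepted draws, and together they insert at most $2jL$ items.

If step 3 inserts $2jL$ further items, the total gain is at least $4jL$ and the test succeeds. Hence $|\pi'|-|\pi|\le4jL$ throughout. Every query has length at most $k/2+4JL+2\le k$, and the expected running time is polynomial.

Property (i) holds for $v$ when it is deleted from $Y$. It persists because $m_{\pi'}$ only decreases.

For (ii), the final $\pi'$ is not improving, so $f(\pi')-f(\pi)\le4jL$. Next add the sets $\mathrm{star}_{\pi'}(z)$ for $z\in\mathrm{nodes}(F)$. By step 3, each adds at most $2$ to the value. All edges of $F$ with an endpoint in $\pi'$ are now present. By (2), each remaining edge $e$ adds at most $m(e)$. ∎

**Lemma 3.** *Let $C=808L$ and $d=C^2n^\varepsilon k^\beta$. If a round finishes without a successful test, then every set $H$ of cross edges on at most $k$ items has $g(H)\le(d+6)k$.*

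*Proof.* Suppose $g(H)>(d+6)k$. Let $w$ be chain weights for $H$, extended by zero to all other pairs. Then $w\le2$ by (3), and $w(F)\le g(F)$ for every $F$.

Let $m$ be the output of any call to PROBE in this round. Applying Lemma 2(ii) to $\{e:w(e)>m(e)\}$ gives
$$\sum_e(w(e)-m(e))_+\le4JL+2k\le3k.\tag{4}$$
All these properties persist when $w$ is decreased.

Replace $w$ by $\min\{w,m_0\}$. By two applications of (4), the total weight still exceeds $dk$. Repeatedly delete items of $\mathrm{nodes}(H)$ with weighted degree below $d$, setting the weights of their edges to zero. This removes weight at most $dk$.

What remains is a nonempty set $S$ of at most $k$ items, each of weighted degree at least $d$. Put $s(x)=\sum_{u\in S}x_u$. Then
$$\sum_{v\in S}w(x,v)\ge d\,s(x).$$

We claim that for each $i\le\lceil1/\varepsilon\rceil$, some call EXPLORE$(x,i)$ satisfies
$$|x|\le C^in^{\theta_i},\qquad s(x)\ge(Cn^\varepsilon)^i\,k^{\theta_i}.\tag{5}$$
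At $i=\lceil1/\varepsilon\rceil$ this contradicts $s(x)\le k$. For $i=0$, take $x=\mathbf 1_{\{u\}}$ with $u\in S$. Now assume (5) for some $i<\lceil1/\varepsilon\rceil$. In particular, $|x|\ge s(x)\ge1$.

**Spread step: $\theta_i+\beta<1$.** By Lemma 2(i), every item has $m_0$-degree at most $8n/J\le Cn^\beta$. Hence $|x'|\le Cn^\beta|x|$.

Let $Q=\{v\in S:w(x,v)>20\}$ and $w_Q=\sum_{v\in Q}w(x,v)$. Consider the call to PROBE in this step, where $j=\min\{J,\lceil|x|\rceil\}$. Apply Lemma 2(ii) to the cross edges between $\{u:x_u>\tau\}$ and $Q$, and integrate over $\tau\in[0,1]$. Together with Lemma 2(i), this gives
$$w_Q\le4jL+2(|x|+|Q|)+8|x||Q|/j .$$

We have $j\le2|x|$. The last term is at most $8|Q|$ if $j=\lceil|x|\rceil$, and at most $192L|x|$ if $j=J$. Thus
$$w_Q\le202L|x|+10|Q|\le202L|x|+w_Q/2,$$
so $w_Q\le C|x|/2$. On the other hand, (5) and $k=n^{1-\beta}$ give
$$\frac{d\,s(x)}{|x|}\ge C^2\,\frac{k^{\beta+\theta_i}}{n^{\theta_i}}=C^2n^{\beta(1-\beta-\theta_i)}\ge C .$$
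The items of $S\setminus Q$ therefore receive total weight at least $d\,s(x)/2$. Since $m_0\ge w$,
$$s(x')\ge\sum_{v\in S\setminus Q}\min\{1,w(x,v)\}\ge\frac{d\,s(x)}{40}\ge Cn^\varepsilon k^\beta s(x).$$
As $\theta_{i+1}=\theta_i+\beta$, the vector $x'$ satisfies (5) for $i+1$.

**Filter step: $\theta_i+\beta\ge1$.** For every choice of $v$, Lemma 2(i) gives
$$|x'|\le8|x|/J\le Cn^{\beta-1}|x|.$$
By (5), $d\,s(x)\ge C^2k^{\beta+\theta_i}\ge6k$. Also $\min\{1,m\}\ge\frac12\min\{w,m\}$, because $w\le2$.

Sum $s(x')$ over the choices of $v$ in $S$. By (4) and $x_u\le1$, the sum is at least
$$\tfrac12\big(d\,s(x)-3k\big)\ge d\,s(x)/4 .$$
Some choice therefore has
$$s(x')\ge\frac{d\,s(x)}{4k}\ge Cn^\varepsilon k^{\beta-1}s(x).$$
As $\theta_{i+1}=\theta_i+\beta-1$, this vector satisfies (5) for $i+1$. ∎

**Completing the proof.** Return to the original scale of $h$. Let $f_2$ be the largest utility of a feasible sequence of at most two items. By subadditivity, $f_2\le\mathrm{OPT}\le k^2f_2$. If $k<24L$ or $f_2=0$, return a sequence attaining $f_2$.

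Otherwise, give the items distinct $L$-bit labels. For each bit position and each bit value, let $A$ consist of the items with that value in that position. Discard partitions with an empty side. Every edge between distinct items is a cross edge in one of these at most $2L$ partitions.

By subadditivity, there is thus a partition for which the cross edges and self-cycles activated by an optimal sequence together have $h$-value at least $\mathrm{OPT}/(2L)$.

Run SWAP-SEARCH for every partition and every price
$$\rho=\frac{2^if_2}{4L(d+7)k},\qquad i=0,1,\dots,\lfloor2\log k\rfloor.$$
Consider the partition just found and the index $i$ with $\mathrm{OPT}/2<2^if_2\le\mathrm{OPT}$. The run maintains $f(\pi)\ge\rho|\pi|$. If it stops with $|\pi|\ge k/2$, then
$$f(\pi)\ge\frac{\mathrm{OPT}}{16L(d+7)}.$$
Otherwise its last round finishes without a successful test. Lemma 3 and (3) then give
$$f(\pi)\ge\frac{\mathrm{OPT}}{2L}-\rho(d+7)k\ge\frac{\mathrm{OPT}}{4L}.$$

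The factor is therefore $O(Ld)=O(n^{\beta(1-\beta)+\varepsilon}\log^3n)$. Running the algorithm with $\varepsilon/2$ absorbs the logarithms, and $\beta(1-\beta)\le1/4$.

Each run has at most $k$ rounds, and each round makes $n^{O(1/\varepsilon)}$ calls to PROBE. Lemma 2 now gives the expected running time and the feasibility of all queries. ∎

### Proof of Theorem 4

**Upper bound.** If $k<2r$, evaluate all feasible sequences. Otherwise run PREFIX-GREEDY and follow the proof of Theorem 1 with $t=\max\{r,\lceil k/\alpha\rceil\}\le k/2$.

Let $H_W$ consist of the edges of $H$ whose last item lies outside $W$ and whose other items occur in the prefix in the correct order. The greedy phase again achieves $h(H_W)/3$.

Given $|W\cap S|=i\ge t$, each edge of $H$ lies in $H_W$ with probability $\Omega((i/k)^{r-1})=\Omega(\alpha^{1-r})$. Moreover, $\Pr[|W\cap S|\ge t]$ is at least $n^{-r}$ if $t=r$, and at least $T^{-1/8}$ otherwise.

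A trial therefore reaches $\Omega(\alpha^{1-r})\,\mathrm{OPT}$ with probability $\Omega(\alpha^{1-r}n^{-r}T^{-1/8})$. For $T\ge n^{3r}$, some trial does so with probability at least $1/2$.

**Lower bound.** Let the edges be all single items and all sequences of $r$ distinct items. Put $a=\lceil3\log T\rceil$ and $k=\lfloor\sqrt{an/6}\rfloor$. As before, we may assume $k\ge14a$. Let $S$ be a uniformly random $k$-set, and define
$$M=\binom a{r-1},\qquad\varphi(x)=\sum_{i=0}^{x-1}\binom{\min\{i,a\}}{r-1}.$$
The function $\varphi$ is convex, has increments at most $M$, and equals $\binom xr$ for $x\le a$.

For an edge set $F$, let $t$ count its single-item edges, and let $x$ count those in $S$. Let $b$ count the $r$-subsets of $S$ that occur, in some order, as an edge of $F$. Put
$$h(F)=b+Mt-\varphi(x).$$
Here $b$ is a coverage function, and $Mt-\varphi(x)$ is monotone and submodular. So $h$ is a valid utility.

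A sequence with $t$ items, at most $a$ of them in $S$, has utility exactly $Mt$. In contrast, $\mathrm{OPT}\ge\binom kr$. The argument for Theorem 2(a) bounds the expected utility, for some $S$, by
$$Mk+\mathrm{OPT}/T=O\big((a/k)^{r-1}\big)\,\mathrm{OPT}.$$
Since $k/a=\Theta(\sqrt{n/\log T})$, the theorem follows. ∎
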